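\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\def\bbp{\mathbb{P}}
\def\bbe{\mathbb{E}}
\def\bbz{\mathbb{Z}}
\def\bbn{\mathbb{N}}
\def\bbr{\mathbb{R}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\Gb{\overline{G}}
\def\one{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle_i}

\title{The Sharp Tail Threshold for Uniform Root-$n$ Estimation of the Service Time
Distribution in the Discrete-Time $M/G/\infty$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary discrete-time infinite-server queue with Poisson($\lambda$) arrivals is observed
for $n$ slots through its arrival and departure counts. We determine how heavy the tail of
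the service time distribution $G$ may be if some estimator is to satisfy a functional central
limit theorem in the supremum norm. One estimator satisfies such a theorem whenever
$\limsup_x\lambda x(1-G(x))/\log x<2/\pi^2$. Conversely, every estimator fails to be
root-$n$ consistent at some $G$ for which this ratio tends to $2/\pi^2$. Over the class
$\lambda(1-G(x))\le K\log x/x$ with $K\ge2/\pi^2$, the minimax risk is
$n^{-1/2}(\log n)^{1/2-1/(\pi^2K)+o(1)}$. Under a power tail bound with index in $(1/2,1)$
it is of order $\sqrt{\log n/n}$.
\end{abstract}

\section{Introduction and Statement of the Problem}

In many service systems one can count who enters and who leaves, but cannot tell which exit
belongs to which entry. Brown \cite{brown} showed that the service time distribution $G$ of
an infinite-server queue can be estimated consistently from such data. His method was
generalized in \cite{bnw} and carried over to discrete-time networks in \cite{ew}.
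Estimators based on second moments are studied in \cite{ps,bp,g16,g18,ew}, estimators based
on busy periods in \cite{bp,hp}, and nonstationary input in \cite{gk}. Much less is known
about what cannot be done, because the likelihood is a sum over all matchings of arrivals
with departures. For instance, the minimax lower bound in \cite{g16} is proved for an
approximating Gaussian model.

This paper concerns estimation of the whole function $G$. If the service times were seen,
their empirical distribution function would satisfy a functional central limit theorem for
every $G$. We ask how much of this survives the loss of the matching.

We work in discrete time. The arrival counts $A(t)$, $t\in\bbz$, are independent Poisson
variables with mean $\lambda>0$. Service times are independent, with distribution function
$G$ on $\bbn=\{1,2,\dots\}$, and $D(t)$ is the number of departures in slot $t$. An estimator
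is any sequence-valued function of $(A(t),D(t))_{1\le t\le n}$. We write $\Gb=1-G$, and $c_0$
for the space of null sequences with the supremum norm $\|\cdot\|$.

The question of weak convergence in $c_0$ was raised by Schweer and Wichelhaus \cite{sw}, who
allow general arrival batches. Theorem 1.1 of the arXiv version of their paper asserts it for
Brown's estimator when $\bbe A(0)^2<\infty$ and $\sum_x\Gb(x)^{1/2}<\infty$. That assertion
cannot hold as stated. Their estimator equals $1$ at every $x$ that exceeds the longest gap
between arrivals in the sample, and this gap is at most $C\log n$ with probability tending to
one. The error is therefore at least $\Gb(\lceil C\log n\rceil)$. For $\Gb(x)=(1+x)^{-3}$
this is of order $(\log n)^{-3}$. (The delta method is applied there to a map that multiplies
the $x$th coordinate by $\bbp(A(0)=0)^{-x}$, which is not continuous in the supremum norm.
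The objection does not affect finite-dimensional limits.) It remains to decide when
\emph{any} estimator has the desired property. Our main result gives the exact boundary.

\begin{Theorem}\label{main}
Consider the stationary discrete-time $M/G/\infty$ queue.
\begin{itemize}
\item[a)] There are estimators $\widehat G_n$, depending on neither $\lambda$ nor $G$, such that
$\sqrt n(\widehat G_n-G)$ converges in distribution in $c_0$ to a centered Gaussian sequence
whenever
\[
\limsup_{x\to\infty}\frac{\lambda x\Gb(x)}{\log x}<\frac2{\pi^2}.
\]
\item[b)] Let $\lambda>0$ and let $\widetilde G_n$ be any estimators, possibly depending on
$\lambda$. There is a $G$ with
\[
\lim_{x\to\infty}\frac{\lambda x\Gb(x)}{\log x}=\frac2{\pi^2}
\]
such that $\sqrt n\,\|\widetilde G_n-G\|\to\infty$ in probability along a subsequence.
\end{itemize}
\end{Theorem}

The second result describes the loss beyond the boundary. For fixed $\lambda$ and a function
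$T$, let
\[
\mathcal R_n(T)=\inf_{\widetilde G_n}\ \sup\big\{\bbe_G\|\widetilde G_n-G\|:\
\lambda\Gb(x)\le T(x)\text{ for all }x\ge3\big\}.
\]

\begin{Theorem}\label{rates}
Fix $\lambda,K>0$. In the same model, as $n\to\infty$:
\begin{itemize}
\item[a)] If $T(x)=K\log x/x$ and $K<2/\pi^2$, then $\mathcal R_n(T)\asymp n^{-1/2}$.
\item[b)] If $T(x)=K\log x/x$ and $K\ge2/\pi^2$, then
$\mathcal R_n(T)=n^{-1/2}(\log n)^{\frac12-\frac1{\pi^2K}+o(1)}$.
\item[c)] If $T(x)=K(\log x)^\gamma/x$ with $\gamma>1$, or $T(x)=Kx^{-\alpha}$ with
$\frac12<\alpha<1$, then $\mathcal R_n(T)\asymp\sqrt{\log n/n}$.
\end{itemize}
\end{Theorem}

The limit superior in Theorem \ref{main} is zero if $G$ has a finite mean, and also if
$\Gb(x)=O(1/x)$. The boundary thus lies strictly inside the infinite-mean range, and it moves
with the arrival rate. In that range the stationary system holds infinitely many customers,
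but $A(t)$ and $D(t)$ are still Poisson($\lambda$). The logarithmic losses are not caused by
censoring at time $n$: the alternatives behind them differ only at lags of order $n^{1/100}$.
Our lower bounds hold a fortiori for any batch arrival model that includes the Poisson law.
The upper bounds use the Poisson assumption. The estimator is built for the asymptotic
question, and we make no claim about its efficiency or its behavior in small samples.

Here is an informal account of the constant. View the arrival and departure slots as the
nodes of an electrical network, in which the conductance between $s$ and $u$ is the mean
number of customers who arrive at $s$ and leave at $u$. For a smooth tail
$\lambda\Gb(x)\sim K\log x/x$, the effective resistance across a lag $x$ is about
$2(\pi^2K)^{-1}\log\log x$. Its exponential, $(\log x)^{2/(\pi^2K)}$, turns out to govern the
information per slot on whether mass sits at $x$ or at $x+1$. Controlling about $x$ lags at
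once requires information $\log x$. The two balance at $K=2/\pi^2$.

The probabilistic work closest to ours concerns perturbed lattices. Holroyd and Soo \cite{hs}
detect a missing point with linear statistics of small variance. Peres and Sly \cite{psly}
show that a missing point can be hidden, by a second moment bound over random paths and, for
heavy tails, by passing the defect through geometrically growing regions. Our lower bound
builds on both ideas of \cite{psly}. What we add is the sharp second moment cost and its
conversion into an information bound for $G$. Our estimator starts from the covariance
identity used in \cite{ps,g16}. It adds a correction with exponential weights whose profile
is spread over many scales, as in the method of McBryan and Spencer \cite{ms}, and combines
blocks by a robust mean in the manner of Catoni \cite{cat}.

Section \ref{prelim} collects the tools. In Section \ref{fidi} we construct the estimator and
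prove finite-dimensional convergence. Section \ref{fclt} proves Theorem \ref{main} a) and the
upper bounds of Theorem \ref{rates}. Section \ref{lower} proves the lower bounds.

\section{Preliminaries}\label{prelim}

\subsection{The Model/Notation}

Let $g_j$ be the mass of $G$ at $j$, and let $S$ have law $G$. An \emph{edge} is a pair of
integers $e=(s,u)$ with $s<u$. Its length is $u-s$. The numbers $N_e$ of customers who arrive
at $s$ and leave at $u$ are independent Poisson variables with \emph{intensities}
$c_e=\lambda g_{u-s}$, and
\[
A(s)=\sum_uN_{(s,u)},\qquad D(u)=\sum_sN_{(s,u)}.
\]
All intervals of slots are sets of integers, and $\|\cdot\|_2$ is the $L^2$ norm of a random
variable. For a finitely supported $f:\bbz\to\bbr$ put $f_t=f(\cdot-t)$,
$\nabla f(s,u)=f(s)-f(u)$ and
\[
X(f)=\sum_sf(s)\big(A(s)-D(s)\big)=\sum_eN_e\nabla f(e).
\]
Then $\bbe X(f)=0$ and $\Cov(X(f),X(f'))=\sum_ec_e\nabla f(e)\nabla f'(e)$. For an interval
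$I$ of $j$ slots,
\[
v(j):=\Var X(\one_I)=\sum_ec_e|\nabla\one_I(e)|=2\lambda\sum_{i=0}^{j-1}\Gb(i)
=2\lambda\,\bbe\min(S,j).
\]

\subsection{Preliminary Results}

We use two standard facts about Poisson variables. First,
$\log\bbe e^{X(f)}=\sum_ec_e(e^{\nabla f(e)}-1)$. Under the probability with density
proportional to $e^{X(f)}$, the $N_e$ are independent Poisson variables with means
$c_ee^{\nabla f(e)}$.

Second, let $U_e$ be functions of $N=(N_e)$, let $N+\one_e$ be the configuration with one more
customer on $e$, and put $\partial_eU=U(N+\one_e)-U(N)$. Suppose that $\sum_ec_e\bbe U_e^2$
and $\sum_{e,e'}c_ec_{e'}\bbe(\partial_{e'}U_e)^2$ are finite. Then the Kabanov--Skorokhod
integral $\mathcal I(U)=\sum_e\{N_eU_e(N-\one_e)-c_eU_e(N)\}$ is centered, and
\begin{equation}\label{KS}
\bbe\,\mathcal I(U)^2=\sum_ec_e\bbe U_e^2
+\sum_{e,e'}c_ec_{e'}\bbe[\partial_{e'}U_e\,\partial_eU_{e'}];
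\end{equation}
see \cite{last}. In our application the sums converge absolutely.

Call $(Y_t)_{t\in\bbz}$ \emph{local of width $w$} if $Y_t$ is a fixed square integrable
function of $(A(s),D(s))_{s\in t+I}$, for an interval $I$ of $w$ slots. The next lemma needs
no assumption on $G$.

\begin{Lemma}\label{local}
\begin{itemize}
\item[a)] If $(Y_t)$ is local of width $w$, then $\Var\sum_{t=1}^mY_t\le2wm\Var Y_0$.
\item[b)] For finitely many centered local sequences, the sums $m^{-1/2}\sum_{t=1}^mY_t$
converge jointly to a centered normal vector, with convergence of second moments.
\item[c)] If $F_1,\dots,F_q\ge0$ are functions of the counts in $q$ disjoint intervals, then
$\bbe\prod_iF_i\le\prod_i\|F_i\|_2$.
\end{itemize}
\end{Lemma}

\begin{proof}
Reveal the $N_e$ one at a time, and let $\Delta_eY_t$ be the martingale differences of $Y_t$.
They vanish unless $e$ has an endpoint in $t+I$. For each $e$ this leaves at most $2w$ values
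of $t$, so $(\sum_t\Delta_eY_t)^2\le2w\sum_t(\Delta_eY_t)^2$. Taking expectations and summing
over $e$ gives a).

Let $Y^M_t$ be the conditional expectation of $Y_t$ given the edges of length at most $M$.
This sequence is stationary and finitely dependent, so b) holds for it. The proof of a)
applies to $Y_t-Y_t^M$, and $\|Y_0-Y^M_0\|_2\to0$ as $M\to\infty$. Hence the normalized sums
are approximated in $L^2$ uniformly in $m$, which gives b).

Finner's inequality \cite{fin} states that $\bbe\prod F_i\le\prod\|F_i\|_2$ for nonnegative
functions of independent random elements, if each element enters at most two of the
functions. Since an edge has two endpoints, c) follows.
\end{proof}

\section{Finite Dimensional Central Limit Theorems}\label{fidi}

In this section and the next we assume, unless stated otherwise, that
\begin{equation}\label{env}
\lambda\Gb(x)\le K\log x/x\qquad(x\ge x_0).
\end{equation}
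Then $v(j)\le C\log^2(j+1)$. The estimator has a parameter $b>0$. Constants and $o(1)$ terms
depend on $\lambda,K,x_0$ and the tuning of the estimator, but not otherwise on $G$. We write
$P_x$ for any factor bounded by $C(\log x)^C$.

For a lag $x\ge x_1$ let $k=k(x)=\lfloor\exp((\log\log x)^2)\rfloor$. Here $x_1$ is a fixed
number so large that $4\le k$ and $k^2<\sqrt x$ for all $x\ge x_1$. For $x<x_1$ let $k=0$. We
will use that $P_x/k\to0$ and $\log k=(\log x)^{o(1)}$. Put $r=2k+1$ and
\[
\varphi=r^{-1}\one_{[-k,k]},\qquad \chi=\one_{[-x-k,\,x+k]},\qquad
\psi=r^{-1}\sum_{i=1}^{2k}\one_{[x+1,\,x+i]}.
\]
We split the target into a smoothed tail and a local correction:
\[
\lambda\Gb(x)=m_1+m_2,\qquad m_1=\frac\lambda r\sum_{i=0}^{2k}\Gb(x+i),\qquad
m_2=\lambda\sum_jg_j\psi(j).
\]

\subsection{The Smoothed Tail}

Let $Q_t=\frac12X(\varphi_t)X(\chi_t)$.

\begin{Lemma}\label{smooth}
For any $G$, any $x\ge1$ and any $k\ge0$, we have $\bbe Q_t=m_1$ and
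\[
\frac1m\Var\sum_{t=1}^mQ_t\le\frac{v(r)\,v(2x+r)}r+\lambda\Gb(x).
\]
If $k=0$ and $m\ge2x+1$, the left side is also at most
$6\lambda^2\sum_{i\ge0}\Gb(i)^2+\lambda$.
\end{Lemma}

\begin{proof}
The product $\nabla\varphi(e)\nabla\chi(e)$ equals $1/r$ if $e$ joins $[-k,k]$ to the
complement of $[-x-k,x+k]$, and is zero otherwise. This gives the mean.

Let $B(e,e')=\sum_{t=1}^m\nabla\varphi_t(e)\nabla\chi_t(e')$, so that
$2\sum_tQ_t=\sum_{e,e'}B(e,e')(N_e-c_e)(N_{e'}-c_{e'})$. All cumulants of $N_e$ equal $c_e$.
Hence, by the Cauchy--Schwarz inequality,
\[
4\Var\sum_tQ_t\le2|B|^2+\sum_ec_eB(e,e)^2,\qquad |B|^2:=\sum_{e,e'}c_ec_{e'}B(e,e')^2 .
\]
Since $0\le B(e,e)\le2$ and $\sum_ec_eB(e,e)=2m\,m_1$, the diagonal sum is at most
$4m\lambda\Gb(x)$. Moreover $\sum_t|\nabla\varphi_t(e)|\le2$, and so
\begin{align*}
|B|^2&=\sum_{t,t'}\Cov(X(\varphi_t),X(\varphi_{t'}))\Cov(X(\chi_t),X(\chi_{t'}))\\
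&\le 2m\,v(2x+r)\sum_ec_e|\nabla\varphi(e)|=2m\,v(2x+r)\,v(r)/r .
\end{align*}
This proves the first bound.

For $k=0$ we have
$|B|^2=\sum_{(s,u)}c_{(s,u)}\Var X(\one_{[1,m]}(s)\chi_s-\one_{[1,m]}(u)\chi_u)$.
The function $\chi_s-\chi_u$ is a difference of indicators of two intervals of $u-s$ slots.
Edges inside $[1,m]$ therefore contribute at most
$4m\lambda\bbe v(S)=8m\lambda^2\sum_i\Gb(i)^2$. Edges with exactly one endpoint in $[1,m]$
contribute $v(m)v(2x+1)\le v(m)^2\le4m\lambda^2\sum_i\Gb(i)^2$. The second bound follows.
\end{proof}

Under \eqref{env}, with $k=k(x)$, the first bound tends to zero faster than any power of
$\log x$.

\subsection{The Local Correction}

Let $x\ge x_1$. The number $m_2$ is the covariance of $A(0)$ and $-X(\psi)$. We estimate it
with weights that favor those times $t$ at which the queue is unusually long from $t$ to
$t+x$. Put $\Lambda(s)=\log\log\max(|s|,3)$ and
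\[
\theta(s)=b\big(\Lambda(\sqrt x)-\max\{\Lambda(s),\Lambda(k^2)\}\big)_+,\qquad
\Theta(s)=\theta(s)-\theta(s-x),\qquad
V_t=\frac{e^{X(\Theta_t)}}{\bbe e^{X(\Theta)}} .
\]
The function $\theta$ vanishes outside $[-\sqrt x,\sqrt x]$. On $[-k^2,k^2]$ it takes its
maximal value $\theta^*$, and $e^{\theta^*}=(\log x)^{b+o(1)}$. Weighting by $V_0$ multiplies
the intensity of the customers counted in $m_2$ by $e^{2\theta^*}$. The next lemma gives the
price.

\begin{Lemma}\label{energy}
$\bbe V_0^2\le(\log x)^{2\pi^2Kb^2+o(1)}$.
\end{Lemma}

\begin{proof}
We have $\log\bbe V_0^2=\sum_ec_e(e^{\nabla\Theta(e)}-1)^2$. Edges longer than $x/2$
contribute at most $P_x\sqrt x\,\Gb(\lfloor x/2\rfloor)=o(1)$. A shorter edge has endpoints
in at most one of the supports of $\theta$ and $\theta(\cdot-x)$. Therefore
\begin{equation}\label{Phi}
\log\bbe V_0^2\le2\lambda\sum_{j\le x}g_j\Phi(j)+o(1),\qquad
\Phi(j)=\sum_s\big(e^{b|\Lambda(s+j)-\Lambda(s)|}-1\big)^2<\infty .
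\end{equation}
We claim that $\Phi(j)\le(\pi^2b^2+o(1))\,j/\log^2j$ as $j\to\infty$. Fix
$\epsilon\in(0,1/3)$, and let $y\le y'$ be the numbers $|s|$ and $|s+j|$ in increasing order.
The terms with $y<j^{1-\epsilon}$ sum to $O(j^{1-\epsilon}(\log j)^{2b})$. For large $j$,
each other term equals $((1+z)^b-1)^2$, where
\[
0\le z=\frac{\log(y'/y)}{\log y}\le
\min\Big\{2\epsilon,\ \frac{\big|\log|1+j/s|\big|}{(1-\epsilon)\log j}\Big\}.
\]
Now $(1+z)^b-1\le(1+2\epsilon)^bbz$, and by piecewise monotonicity of the integrand
\[
\frac1j\sum_{s\ne0,-j}\log^2|1+j/s|\longrightarrow\int_\bbr\log^2|1+1/y|\,dy=\pi^2 .
\]
The value of the integral follows because $\pi^{-1}\log|1+1/y|$ is the Hilbert transform of
the indicator of a unit interval, and this transform is an isometry of $L^2(\bbr)$. Letting
$\epsilon\to0$ proves the claim.

For $j\ge8$ the increments of $j/\log^2j$ lie between $0$ and $1/\log^2j$. Summation by parts
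and \eqref{env} give
\[
\lambda\sum_{8\le j\le x}\frac{jg_j}{\log^2j}\le C+\sum_{8\le j<x}\frac{\lambda\Gb(j)}{\log^2j}
\le K\log\log x+C .
\]
Insert this in \eqref{Phi}.
\end{proof}

Define
\[
\xi_t=A(t)-\bbe[V_0A(0)],\qquad \eta_t=-X(\psi_t)+\bbe[V_0X(\psi)],\qquad
\zeta=e^{2\theta^*}m_2 .
\]
Applying Lemma \ref{local} a) to the sums below would lose a factor $x$. Identity \eqref{KS}
avoids this loss.

\begin{Lemma}\label{tilt}
The variables $V_t(\xi_t\eta_t-\zeta)$, $V_t\xi_t$ and $V_t\eta_t$ are centered. Uniformly in
$m$, each of
\[
\bbe[V_0^2(1+\eta_0^2)],\qquad\frac1m\Var\sum_{t=1}^mV_t(\xi_t\eta_t-\zeta),\qquad
\frac1m\Var\sum_{t=1}^mV_t\xi_t
\]
is at most $(\log x)^{2\pi^2Kb^2+o(1)}$.
\end{Lemma}

\begin{proof}
The definition of $\psi$ gives $\Var X(\psi)\le v(2k)\le(\log x)^{o(1)}$. If both
$\nabla\psi(e)$ and $\nabla\Theta(e)$ are nonzero, then $e$ has an endpoint in $[x+1,x+2k]$
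and is longer than $k^2/2$. Such edges have total intensity at most $P_x/k$. Weighting by
$V_0$ or by $V_0^2/\bbe V_0^2$ multiplies intensities by at most $P_x$. It therefore changes
the mean and variance of $X(\psi)$ by $o(1)$. With Lemma \ref{energy}, this proves the bound
for $\rho:=\bbe[V_0^2(1+\eta_0^2)]$.

For $e=(t,u)$ with $1\le t\le m$, let $U_e$ be $V_t\eta_t$ evaluated at $N+\one_e$. That is,
\[
U_e=e^{\nabla\Theta_t(e)}\,V_t\,(\eta_t+\psi_t(u)).
\]
Put $U_e=0$ for all other edges. Summing over the edges $e=(t,u)$ that start at $t$, we have
\[
\sum_uN_eU_e(N-\one_e)=A(t)V_t\eta_t,\qquad
\sum_uc_eU_e=\bbe[V_0A(0)]\,V_t\eta_t+\zeta V_t .
\]
Hence $\mathcal I(U)=\sum_{t=1}^mV_t(\xi_t\eta_t-\zeta)$, and this sum is centered. The first
term of \eqref{KS} is at most $2m\rho\lambda(1+P_x\Gb(k^2))\le Cm\rho$, since $\Theta$ is
constant on $[0,k^2]$.

For the second term, note that
\[
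\partial_{e'}U_e=e^{\nabla\Theta_t(e)}V_t\Big\{\big(e^{\nabla\Theta_t(e')}-1\big)
\big(\eta_t+\psi_t(u)-\nabla\psi_t(e')\big)-\nabla\psi_t(e')\Big\}.
\]
Thus $\|\partial_{e'}U_e\|_2\le P_x(|\nabla\Theta_t(e')|+|\nabla\psi_t(e')|)$. Let
$a(s)=\sum_{u>s}c_{(s,u)}(|\nabla\Theta(s,u)|+|\nabla\psi(s,u)|)$. The second term of
\eqref{KS} is then at most
\[
P_x\,m\sum_sa(s)a(-s)\le2P_x\,m\,\sup_{s\le0}a(s)\sum_sa(s).
\]
The level sets of $\theta$ and $\psi$ are intervals of at most $x$ slots, so
$\sum_sa(s)\le(2\theta^*+1)v(x)\le P_x$. The function $\theta$ has Lipschitz constant at most
$b/k^2$, while $\theta(\cdot-x)$ and $\psi$ vanish on $(-\infty,x/2]$. For $s\le0$ this gives
\[
a(s)\le P_x\big\{\bbe\min(1,S/k^2)+\Gb(\lfloor x/2\rfloor)\big\}\le P_x/k^2 .
\]
The second term is therefore at most $mP_x/k^2$, which is negligible.

The same argument with $U_e=e^{\nabla\Theta_t(e)}V_t$ treats $\sum_tV_t\xi_t$. Finally,
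$V_t\eta_t$ is centered by definition.
\end{proof}

\subsection{The Estimator and Its Joint Asymptotic Normality}

Let $n$ be large, $q=\lceil\log^2n\rceil$ and $x^*_n=\lfloor n^{3/5}\rfloor$. Take $q$ disjoint
intervals of $\lfloor n/q\rfloor$ slots in $[1,n]$. For $x\le x_n^*$, the variables
$Q_t,V_t,\xi_t,\eta_t$ involve only slots within distance $2x$ of $t$. Remove $2x$ slots from
each end of the $i$th interval, and write $\av{\cdot}$ for the average over the remaining
$m\ge n/(2q)$ values of $t$. Set
\[
Y_i(x)=\av Q+e^{-2\theta^*}\left(\frac{\av{V\xi\eta}}{\av V}
-\frac{\av{V\xi}\av{V\eta}}{\av V^2}\right).
\]
Here and below, terms containing $V$ are omitted when $k=0$. The bracket is the sample
covariance of $A(t)$ and $-X(\psi_t)$ with weights proportional to $e^{X(\Theta_t)}$. The
unknown centering and normalizing constants cancel, so $Y_i(x)$ is a function of the counts
in the $i$th interval.

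Choose numbers $r_x\ge1/\log\log(x+15)$, and put
\[
\tau_x=\frac{r_x}{\log(x+2)},\qquad\tau=\frac{q\,\tau_x}{\sqrt n},\qquad
h(y)=\max\{-1,\min(y,1)\}.
\]
For $x\le x_n^*$ let $\widehat Y(x)$ be the midpoint of the zero set of the nonincreasing
function $y\mapsto\sum_{i=1}^qh((Y_i(x)-y)/\tau)$. For $x>x_n^*$ let $\widehat Y(x)=0$. The
estimator is
\[
\widehat G_n(x)=1-\widehat Y(x)/\widehat\lambda,\qquad
\widehat\lambda=n^{-1}\max\Big\{1,\sum_{t=1}^nA(t)\Big\}.
\]

To analyze it, write $Y_i(x)-\lambda\Gb(x)=\av{Z(x)}+R_i$, where
\begin{align*}
Z_t(x)&=Q_t-m_1+e^{-2\theta^*}V_t(\xi_t\eta_t-\zeta),\\
R_i&=e^{-2\theta^*}\left(\av{V(\xi\eta-\zeta)}\frac{1-\av V}{\av V}
-\frac{\av{V\xi}\av{V\eta}}{\av V^2}\right).
\end{align*}
The sequence $Z_t(x)$ is local and centered. By Lemmas \ref{smooth} and \ref{tilt}, the
numbers $\sigma_x^2:=\sup_{m\ge2x+1}m^{-1}\Var\sum_{t=1}^mZ_t(x)$ are bounded on bounded sets
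of lags, and
\begin{equation}\label{sigma}
\sigma_x^2\le(\log x)^{2\pi^2Kb^2-4b+o(1)}\qquad(x\to\infty).
\end{equation}

By Lemma \ref{tilt}, $\av{V(\xi\eta-\zeta)}$ and $\av{V\xi}$ have $L^2$ norm at most
$P_x/\sqrt m$. By Lemma \ref{local} a), $\av V-1$ and $\av{V\eta}$ have $L^2$ norm at most
$P_x\sqrt{x/m}$. Distinguishing whether $\av V\ge1/2$, we obtain for large $n$, uniformly in
$x\le x_n^*$,
\begin{equation}\label{rem}
\bbe\min(1,|R_i|/\tau)\le C(\log n)^C\Big(\frac xm+\frac{\sqrt x}{m\tau}\Big)\le n^{-1/6}.
\end{equation}

\begin{Theorem}\label{fd}
Assume \eqref{env}. For every fixed $x$,
\[
\sqrt n\big(\widehat Y(x)-\lambda\Gb(x)\big)=n^{-1/2}\sum_{t=1}^nZ_t(x)+o_\bbp(1).
\]
Any finite set of these variables converges, jointly with $\sqrt n(\widehat\lambda-\lambda)$,
to a centered normal vector.
\end{Theorem}

\begin{proof}
By Lemma \ref{local} b), the variables $m\av{Z(x)}^2$ are uniformly integrable. Since
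$m\tau^2\ge q\tau_x^2/2$, it follows that $q\,\bbp(|\av{Z(x)}|>\tau/8)\to0$. By \eqref{rem},
$\sum_i|R_i|/\tau\to0$ in probability. So, with probability tending to one, all $Y_i(x)$ lie
within $\tau/4$ of $\lambda\Gb(x)$. On this event $\widehat Y(x)$ is their arithmetic mean.

The remainders contribute at most $\sqrt n\,q^{-1}\sum_i|R_i|=\tau_x\sum_i|R_i|/\tau=o_\bbp(1)$.
The block averages omit only $O(q)$ of the $n$ slots. This proves the expansion, and
Lemma \ref{local} b) gives the joint convergence.
\end{proof}

\section{Proof of the Functional Central Limit Theorem}\label{fclt}

The robust mean turns the variance bound \eqref{sigma} into an exponential inequality.

\begin{Lemma}\label{dev}
Suppose that \eqref{rem} holds and that $\sigma_x^2/\tau_x^2\le\log(x+2)+C$ for all $x$. Then
for large $n$, all $x\le x_n^*$ and all $0\le y\le q/4$,
\begin{equation}\label{devb}
\bbp\Big(\sqrt n\,|\widehat Y(x)-\lambda\Gb(x)|>(12+y)\,r_x\Big)\le C'e^{-y/4}x^{-2}.
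\end{equation}
\end{Lemma}

\begin{proof}
Let $z=12\log(x+2)+y$ and $d=z/q$. For large $n$ we have $d\le1/2$. Put
$h_i=h((\av{Z(x)}+R_i)/\tau-d)$. For all real $s,s'$,
\[
e^{h(s+s')}\le e^{h(s)}+3\min(1,|s'|)\le1+s+s^2+3\min(1,|s'|).
\]
Since $\Var\av{Z(x)}/\tau^2\le2\sigma_x^2/(q\tau_x^2)$, this yields
\[
\bbe e^{h_i}\le\exp\Big(-\frac d2+\frac{2\sigma_x^2}{q\tau_x^2}+3n^{-1/6}\Big).
\]
If $\widehat Y(x)>\lambda\Gb(x)+d\tau$, then $\sum_ih_i\ge0$. By Lemma \ref{local} c), this
event has probability at most
\[
\bbe\prod_ie^{h_i/2}\le\prod_i(\bbe e^{h_i})^{1/2}
\le\exp\big(-z/4+\sigma_x^2/\tau_x^2+1\big).
\]
The lower deviation is symmetric. Finally, $\sqrt n\,d\tau=z\tau_x\le(12+y)r_x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} a)]
Use $b=1/2$ and $r_x=1/\log\log(x+15)$. By assumption, \eqref{env} holds for some $x_0$ and
some $K<2/\pi^2$. The exponent in \eqref{sigma} is then $\pi^2K/2-2<-1$, so Lemma \ref{dev}
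applies. Taking $y=0$ and summing over $x$, we get for large $n$
\[
\bbp\Big(\sup_{J<x\le x_n^*}\sqrt n\,|\widehat Y(x)-\lambda\Gb(x)|>12r_J\Big)\le C/J .
\]
For $x>x_n^*$ the error is at most $\lambda\Gb(x_n^*)=o(n^{-1/2})$. Since $r_J\to0$, the
sequence $\sqrt n(\widehat Y-\lambda\Gb)$ is approximated in probability by its first $J$
coordinates, uniformly in large $n$. Together with Theorem \ref{fd}, this gives tightness in
$c_0$ (cf.\ \cite[Lemma 2.1]{henze}) and convergence to a Gaussian limit, jointly with
$\sqrt n(\widehat\lambda-\lambda)$. Now
\begin{equation}\label{ratio}
\widehat G_n-G=\frac{(\widehat\lambda-\lambda)\Gb-(\widehat Y-\lambda\Gb)}{\widehat\lambda},
\end{equation}
and Slutsky's lemma completes the proof. The covariance of the limit is the long-run
covariance of the sequences $\lambda^{-1}\{\Gb(x)(A(t)-\lambda)-Z_t(x)\}$.
\end{proof}

\subsection{Upper Bounds for the Minimax Risk}

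Truncate $\widehat G_n$ to $[0,1]$. Sum \eqref{devb} over $x$ and integrate over $y$. The
range $y>q/4$ contributes $O(e^{-q/16})$ to the risk, and
$\bbp(\widehat\lambda<\lambda/2)=O(1/n)$. By \eqref{ratio}, whenever Lemma \ref{dev} applies,
\[
\bbe\|\widehat G_n-G\|\le Cn^{-1/2}\max_{x\le x_n^*}r_x+C\,\Gb(x_n^*).
\]
All constants are uniform over the classes in Theorem \ref{rates}.

For part a), use the tuning of the preceding proof. For part b), take $b=1/(\pi^2K)$, so that
the exponent in \eqref{sigma} is $-2/(\pi^2K)$. Lemma \ref{dev} then applies with
$r_x=(\log(x+2))^{1/2-1/(\pi^2K)+\epsilon}$, for any $\epsilon>0$.

In part c), \eqref{env} is replaced by $\Gb(x)\le Cx^{-\alpha}$ for some $\alpha>1/2$. Here we
take $k=0$ at all lags and $x_n^*=\lfloor n/\log^3n\rfloor$. Then $m\ge\max\{n/(2q),2x+1\}$
for large $n$, the remainders $R_i$ vanish, and $\sup_x\sigma_x^2\le C$ by the second bound of
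Lemma \ref{smooth}. The proof of Lemma \ref{dev} applies with $r_x=C'\sqrt{\log(x+2)}$ for a
large $C'$. Also $\Gb(x_n^*)=o(n^{-1/2})$. This proves all upper bounds in
Theorem \ref{rates}.

\section{Lower Bounds}\label{lower}

In this section $\lambda$ is known, and we perturb a fixed $G$ that satisfies
\begin{equation}\label{low}
\lambda g_j\ge\mu(j)/j^2\quad(j\ge j_0),\qquad\mu(j)=K(\log j)^\gamma,
\end{equation}
with $K>0$, $\gamma\ge1$ and $j_0\ge3$. Fix $\epsilon>0$ and put
\[
\iota(x)=(\log x)^{2/(\pi^2K)+\epsilon}\ \text{ if }\gamma=1,\qquad
\iota(x)=1\ \text{ if }\gamma>1 .
\]
Constants may now depend on $G$, $\lambda$, $\epsilon$ and the parameters in \eqref{low}.

We use the following notation. A \emph{traffic} is a finite family of independent Poisson
numbers of customers on edges. Its \emph{counts} are the arrival and departure counts it
produces, and $\Pi$ denotes their law. For an integrable function $W$ of the traffic,
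$\Pi[W]$ is the signed measure $E\mapsto\bbe[W\one_{\{\text{counts}\,\in E\}}]$. Its density
with respect to $\Pi$ is $\bbe[W\mid\text{counts}]$, which has $L^2$ norm at most $\|W\|_2$.
In particular, any measure between $0$ and $\Pi[W]$ has the form $\Pi[W']$, where $W'$ is a
function of the counts and $\|W'\|_2\le\|W\|_2$.

Counts can be added, and we write the convolution of measures on counts as a product. For
independent traffics, $\Pi[W]\,\Pi'[W']=(\Pi\Pi')[WW']$. Let $\mathsf a_I$ be the law of a
single arrival placed uniformly in $I$, and $\mathsf d_J$ that of a single departure placed
uniformly in $J$. For single slots we write $\mathsf a_s$ and $\mathsf d_u$.

A \emph{box} is a traffic with constant intensity on $I\times J$, where $I$ lies to the left of
$J$. Given that it has $N$ customers, its counts have law $(\mathsf a_I\mathsf d_J)^N$. Hence
for a box with total intensity $c$,
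\begin{equation}\label{box}
\Pi\,\mathsf a_I\mathsf d_J=\Pi[N/c].
\end{equation}

\subsection{A Flow of Small Energy}

For an integer $M\ge10$ consider the following bipartite graph. Its arrival nodes are the
integers and one extra node $*$. Its departure nodes are a second copy of the integers.
Arrival node $i$ is linked to departure node $i+j$ with weight $w_j=(j+1)^{-2}$, for
$4\le j<M$. The node $*$ is linked with weight $1/(9M)$ to each departure node in $[2M,3M)$.

A \emph{flow} is a finitely supported real function $f$ on the links whose sum over the links
at a node is $1$ at arrival node $0$, is $-1$ at $*$, and is $0$ at all other nodes. Its
\emph{energy} is $\sum_lf_l^2/w(l)$, where $w(l)$ is the weight of the link $l$.

\begin{Lemma}\label{flow}
There is a flow with energy $\mathcal E_M\le(\pi^{-2}+o(1))\log M$ as $M\to\infty$.
\end{Lemma}

\begin{proof}
Let $J=[2M-4,3M-4)$ and $\nu=\one_{\{0\}}-M^{-1}\one_J$. Put $1/M$ on the links $(i,i+4)$ with
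$i\in J$, and $-1/M$ on the links at $*$. This has energy $9+25/M$. It remains to add a
finitely supported function on the links not at $*$, with node sums $\nu$ at the arrival
nodes and $0$ at the departure nodes. These functions form an affine space $\mathcal F$. It
is nonempty because the graph without $*$ is connected and $\sum_i\nu(i)=0$. By the triangle
inequality, it suffices to bound the infimum $\mathcal E$ of the energy on $\mathcal F$.

Let $f^\circ$ minimize the energy on the Hilbert space closure of $\mathcal F$. It is
orthogonal to every cycle carrying alternating signs $\pm1$. Hence
$f^\circ_{(i,u)}=w_{u-i}(p(i)-p'(u))$ for some functions $p,p'$. Taking the inner product with
any element of $\mathcal F$ gives $\mathcal E=\sum_i\nu(i)p(i)$. With $w=\sum_jw_j$, we have
for every $u$
\[
\sum_jw_j\big(p(u-j)-p'(u)\big)^2\ge\frac1{2w}\sum_{j,j'}w_jw_{j'}\big(p(u-j)-p(u-j')\big)^2 .
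\]
Summing over $u$ shows that the increments $\Delta p$ are square summable and that
\[
\mathcal E\ge\frac1{2\pi}\int_{-\pi}^\pi
\frac{|\widehat{\Delta p}(\omega)|^2}{|1-e^{\mathrm i\omega}|^2}\,\Gamma(\omega)\,d\omega,\qquad
\Gamma(\omega)=\frac1w\sum_{j,j'}w_jw_{j'}\big(1-\cos((j-j')\omega)\big),
\]
where hats denote Fourier series. Apply summation by parts, Parseval's identity and the
Cauchy--Schwarz inequality to $\mathcal E=\sum_i\nu(i)p(i)$. This gives
\begin{equation}\label{four}
\mathcal E\le\frac1\pi\int_0^\pi\frac{|\widehat\nu(\omega)|^2}{\Gamma(\omega)}\,d\omega .
\end{equation}

Fix a small $\epsilon'>0$, and choose $j_1$ with $\sum_{j\le j_1}w_j\ge(1-\epsilon')w$ for all
$M$. For each $j'\le j_1$, Riemann sums give
\[
\frac1\omega\sum_{j_1<j<M}w_j\big(1-\cos((j-j')\omega)\big)\longrightarrow
\int_0^\infty\frac{1-\cos y}{y^2}\,dy=\frac\pi2
\]
as $\omega\to0$ and $M\omega\to\infty$. Keep only the terms of $\Gamma$ in which exactly one
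index is at most $j_1$, and note that $|\widehat\nu(\omega)|\le1+\pi/(M\omega)$. We find an
$L=L(\epsilon')>1$ such that
\[
\Gamma(\omega)\ge(1-2\epsilon')\pi\omega,\qquad|\widehat\nu(\omega)|\le1+\epsilon'
\qquad(L/M\le\omega\le1/L).
\]
This range contributes at most $(1+\epsilon')^2(1-2\epsilon')^{-1}\pi^{-2}\log M$ to
\eqref{four}.

For $\omega>1/L$, the pair $(j,j')=(5,4)$ gives $\Gamma(\omega)\ge c(1-\cos\omega)$. For
$\omega<L/M$ and large $M$, the pairs with $j'=4$ and $j\le M/L$ give
$\Gamma(\omega)\ge cM\omega^2/L$, while $|\widehat\nu(\omega)|\le3M\omega$. The contributions
of these two ranges are bounded in $M$. Let $\epsilon'\to0$.
\end{proof}

\subsection{Hiding One Customer}

The flow lets us replace an extra arrival in a short interval by an extra arrival in an
interval $M$ times as long. Fix $M$ and a flow $f$ with energy $\mathcal E_M$.

\begin{Lemma}\label{step}
There is a constant $C_M\ge1$ with the following property. Let $\ell\in\bbn$, $\mu\ge1$,
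$I=[0,\ell)$ and $I'=[0,M\ell)$. There is a traffic inside $[-C_M\ell,C_M\ell]$ that uses only
edges with lengths $j\in(3\ell,3M\ell)$, each with intensity at most $\mu/j^2$, and there is a
function $W\ge0$ of this traffic, such that
\[
\Pi\,\mathsf a_I\le\Pi[W]\,\mathsf a_{I'},\qquad
\bbe W^2\le1+\mathcal E_M/\mu+C_M\mu^{-3/2}.
\]
\end{Lemma}

\begin{proof}
The flow $f$ is the sum of an alternating path from $0$ to $*$ and a finite real combination
of alternating cycles. Round the coefficients up or down at random, preserving their means.
This gives a random integer-valued flow $F$ with mean $f$ and finitely many possible values.
Only the finitely many links used by these values are considered below.

Identify each integer node $i$ with the interval $[i\ell,(i+1)\ell)$, and $*$ with $I'$. On
each link $l$ place an independent box with total intensity $c_l=\mu w(l)$, and let $N_l$ be
its number of customers. The box of $(i,i+j)$ has lengths in $((j-1)\ell,(j+1)\ell)$ and
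intensity $\mu/((j+1)\ell)^2$ per edge. A box at $*$ has lengths in $(M\ell,3M\ell)$ and
intensity $\mu/(3M\ell)^2$ per edge. The boxes are disjoint, so this traffic has the stated
form.

Let $\Pi_{\mathbf n}$ be the law of the counts given $(N_l)=\mathbf n$. It depends on
$\mathbf n$ only through the node sums. For an integer flow $z$ with $\mathbf n+z\ge0$, it
follows that
\begin{equation}\label{swap}
\Pi_{\mathbf n}\,\mathsf a_I=\Pi_{\mathbf n+z}\,\mathsf a_{I'} .
\end{equation}
Let $p_c$ be the Poisson($c$) mass function, extended by zero to the negative integers, and
put
\[
W_0=\bbe_F\prod_l\frac{p_{c_l}(N_l-F_l)}{p_{c_l}(N_l)},
\]
where $\bbe_F$ averages over $F$ only. Let $\Omega_0$ be the event that $N_l+z_l<0$ for some
$l$ and some possible value $z$ of $F$. Multiply \eqref{swap} by the probability of
$\mathbf n$, sum over those $\mathbf n$ with $\mathbf n+z\ge0$, and average over $z=F$. Since
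$\mathsf a_I\le M\mathsf a_{I'}$, we obtain
\[
\Pi\,\mathsf a_I\le\Pi[W_0]\,\mathsf a_{I'}+\Pi[\one_{\Omega_0}]\,\mathsf a_I
\le\Pi[W]\,\mathsf a_{I'},\qquad W=W_0+M\one_{\Omega_0}.
\]

For an integer $z$, the ratio $p_c(N-z)/p_c(N)$ equals $N(N-1)\cdots(N-z+1)/c^z$ if $z\ge0$,
and $c^{|z|}/((N+1)\cdots(N+|z|))$ if $z<0$. Let $N$ be Poisson($c$) with $c$ bounded away from
zero. In every $L^p$ with $p<\infty$ we have $(N-c)/c=O(c^{-1/2})$ and $c/(N+1)=O(1)$. So the
ratio is $1+z(N-c)/c+O(1/c)$ in every such $L^p$. Consequently
\[
W_0-1=\sum_lf_l\frac{N_l-c_l}{c_l}+O(1/\mu)\quad\text{in }L^2,
\]
with constants depending on $M$. The sum has variance $\mathcal E_M/\mu$. Since
$\bbe W_0\le1$,
\[
\bbe W_0^2\le1+\bbe(W_0-1)^2\le1+\mathcal E_M/\mu+O(\mu^{-3/2}).
\]
Finally, $\bbp(\Omega_0)$ is exponentially small in $\mu$, so the same bound holds for $W$.
\end{proof}

\begin{Lemma}\label{pair}
Let $y=u-s$ be large. Consider a traffic in which every edge inside $[s-y,u+y]$ with length
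$j\in[j_0,y]$ has intensity at least $\mu(j)/j^2$. Then
$\Pi\,\mathsf a_s\mathsf d_u=\Pi[W]$ for some $W$ with $\bbe W^2\le C\iota(y)$.
\end{Lemma}

\begin{proof}
By Lemma \ref{flow}, choose $M$ with $2\mathcal E_M/(K\log M)\le2/(\pi^2K)+\epsilon$. Fix
$i_0$ with $M^{i_0}\ge j_0$ and $\mu(M^{i_0})\ge1$. Let $i_1$ be the largest integer with
$C_MM^{i_1}\le y/3$. Put $I_i=s+[0,M^i)$ and $J_i=u-[0,M^i)$.

Start from $\mathsf a_s\le M^{i_0}\mathsf a_{I_{i_0}}$. For $i_0\le i<i_1$, apply
Lemma \ref{step}, translated to $s$, with $\ell=M^i$ and $\mu=\mu(M^i)$. Each application
replaces $\mathsf a_{I_i}$ by $\mathsf a_{I_{i+1}}$. The traffics involved have disjoint
ranges of lengths, and $\mu(\cdot)$ is increasing. They can therefore be split off from the
given traffic as independent parts.

Reversing time exchanges arrivals and departures, so in the same way we pass from
$\mathsf d_u$ to $\mathsf d_{J_{i_1}}$. The two constructions stay within distance $y/3$ of $s$
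and of $u$, respectively. They share no edge, and they use no edge of
$I_{i_1}\times J_{i_1}$. As $M^{i_1}\asymp y$, we can also split off a box on this last set
with total intensity bounded away from zero. By \eqref{box}, it absorbs
$\mathsf a_{I_{i_1}}\mathsf d_{J_{i_1}}$ with a weight of bounded second moment.

Multiplying the independent weights gives $\Pi\,\mathsf a_s\mathsf d_u\le\Pi[W']$, where
\[
\bbe W'^2\le C\prod_{i_0\le i<i_1}
\Big(1+\frac{\mathcal E_M}{K(i\log M)^\gamma}+Ci^{-3/2}\Big)^2 .
\]
For $\gamma>1$ the product is bounded. For $\gamma=1$ it is at most
$Ci_1^{2\mathcal E_M/(K\log M)}$, and $i_1\le\log y$. Take for $W$ the density of
$\Pi\,\mathsf a_s\mathsf d_u$ with respect to $\Pi$.
\end{proof}

\subsection{The Information Bound}

Let $G^{x,\delta}=G+\delta\one_{\{x\}}$ be the distribution function obtained by moving mass
$\delta$ from $x+1$ to $x$. Write $\bbp_n^{x,\delta}$ and $\bbp_n$ for the laws of the
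observations under $G^{x,\delta}$ and $G$.

\begin{Theorem}\label{KL}
Assume \eqref{low}. For large $n$, all integers $x\in[n^{1/100},2n^{1/100}]$ and all
$0<\delta\le n^{-1/3}$, the Kullback--Leibler divergence satisfies
\[
\operatorname{KL}(\bbp_n^{x,\delta},\bbp_n)\le Cn\delta^2\iota(n).
\]
\end{Theorem}

\begin{proof}
Note that $\delta<g_{x+1}$ for large $n$.

\textbf{Step 1: Reduction to one block.}
Cover $[1,n]$ by at most $2n/x^4$ consecutive blocks of $x^4$ slots. Call $t$ \emph{good} if
$[t-x,t+2x]$ lies in one block. Among the edges with an endpoint in some block, reveal $N_e$
for those that do not lie within a single block, and for those of length $x$ or $x+1$ whose
starting slot is not good. For each block, reveal also the counts of its remaining traffic.
These pieces of data are independent, and together they determine the observations.

At most $Cn/x^3$ individually revealed edges have a perturbed intensity. By \eqref{low}, each
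contributes at most $C\delta^2x^2$ to the divergence. Their total is $O(n\delta^2)$. It
remains to show that each block contributes at most $Cx^4\delta^2\iota(x)$.

Fix a block, and let $\Pi$ be the law of the counts of its remaining traffic under $G$. Let
$\mathcal L$ be the likelihood ratio of this traffic, with its edges observed, under
$G^{x,\delta}$ against $G$. The score is
\[
\dot{\mathcal L}=\lambda\sum_{t\text{ good}}
\Big(\frac{N_{(t,t+x)}}{\lambda g_x}-\frac{N_{(t,t+x+1)}}{\lambda g_{x+1}}\Big),
\]
where the sum is over the good slots of the block. Put
$a=\delta^2\bbe\dot{\mathcal L}^2\le C\delta^2x^6$. Direct calculation gives
$\bbe\mathcal L^2=e^a$ and $\delta\,\bbe[\mathcal L\dot{\mathcal L}]=a$. Hence
\[
\|\mathcal L-1-\delta\dot{\mathcal L}\|_2^2=e^a-1-a\le C\delta^4x^{12}\le C\delta^2 .
\]
The divergence for the block is at most the chi-square divergence
$\|\bbe[\mathcal L-1\mid\text{counts}]\|_2^2$. It therefore suffices to show that the measure
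\begin{equation}\label{score}
\Pi[\dot{\mathcal L}]=\lambda\sum_{t\text{ good}}\Pi\,\mathsf a_t
(\mathsf d_{t+x}-\mathsf d_{t+x+1})
\end{equation}
can be written as $\Pi[W]$ with $\bbe W^2\le Cx^4\iota(x)$. The identity \eqref{score} follows
from \eqref{box}.

\textbf{Step 2: Rematching.}
Split the traffic into independent parts $N^0,N^1,N^2$, carrying the fractions
$\epsilon',\epsilon',1-2\epsilon'$ of each intensity. Let $\Pi^0,\Pi^1,\Pi^2$ be the laws of
their counts. For $u-s\ge j_0$, and edges present in the traffic, define
\[
O_{s,u}=\frac{N^0_{(s,u)}}{\bbe N^0_{(s,u)}}-\frac{N^0_{(s,u+1)}}{\bbe N^0_{(s,u+1)}} .
\]
Then $\Pi^0\mathsf a_s(\mathsf d_u-\mathsf d_{u+1})=\Pi^0[O_{s,u}]$. Moreover $\bbe O_{s,u}=0$
and $\|O_{s,u}\|_2\le C(u-s)$.

Fix a good $t$ and put $u=t+x$. For $1\le i\le x/2$ let $s_i=u-i-j_0$ and $e_i=(s_i,u-i)$.
These edges all have the same intensity $c>0$ in $N^1$. Decompose $\Pi^1$ according to the
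first $i$ with $N^1_{e_i}>0$, and take out one customer on that edge. This gives
\[
\Pi^1=\sum_i\Pi^1[H_{t,i}]\,\mathsf a_{s_i}\mathsf d_{u-i}+\Pi^1[H_{t,\infty}],\qquad
H_{t,i}=\frac{c}{N^1_{e_i}+1}\prod_{i'<i}\one_{\{N^1_{e_{i'}}=0\}},
\]
where $H_{t,\infty}$ is the indicator that all $N^1_{e_i}$ vanish. We have
$\|H_{t,i}\|_2\le Ce^{-ci/2}$ and $\|H_{t,\infty}\|_2\le Ce^{-cx/4}$.

Apply Lemma \ref{pair} to $N^2$, with $(1-2\epsilon')K$ and $\epsilon/2$ in place of $K$ and
$\epsilon$. This is allowed because no edge shorter than $x$ was removed from the block. For a
sufficiently small fixed $\epsilon'$, we obtain
\[
\Pi^2\mathsf a_t\mathsf d_{u-i}=\Pi^2[W_{t,i}],\qquad\bbe W_{t,i}^2\le C\iota(x).
\]
Now pair the arrival at $t$ with the departure at $u-i$, and pair the arrival at $s_i$ with
the departure at $u$ or $u+1$. Since convolution is commutative,
\begin{equation}\label{rematch}
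\Pi\,\mathsf a_t(\mathsf d_u-\mathsf d_{u+1})
=\Pi\Big[\sum_iO_{s_i,u}H_{t,i}W_{t,i}+O_{t,u}H_{t,\infty}\Big].
\end{equation}

\textbf{Step 3: Orthogonality.}
For fixed $i$ and different $t$, the variables $O_{s_i,u}$ involve edges with different
starting slots. They are therefore independent. They are also centered and independent of
$(N^1,N^2)$. So for fixed $i$ the terms in \eqref{rematch} are orthogonal as $t$ varies, and
the same holds for the last term. There are at most $x^4$ good slots. Thus \eqref{score}
equals $\Pi[W]$ with
\[
\|W\|_2\le Cx^2\Big(\sqrt{\iota(x)}\sum_{i\ge1}(i+j_0)e^{-ci/2}+xe^{-cx/4}\Big)
\le Cx^2\sqrt{\iota(x)} ,
\]
as required.
\end{proof}

\begin{Corollary}\label{fano}
Assume \eqref{low}. For large $n$, any $0<\delta\le n^{-1/3}$ and any estimator
$\widetilde G_n$, there is an integer $x\in[n^{1/100},2n^{1/100}]$ with
\[
\bbp_n^{x,\delta}\big(\|\widetilde G_n-G^{x,\delta}\|<\delta/2\big)
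\le C\,\frac{n\delta^2\iota(n)+1}{\log n}.
\]
\end{Corollary}

\begin{proof}
The functions $G^{x,\delta}$ are at mutual distance $\delta$, so the events in question are
disjoint. Fano's inequality states that for $J\ge2$ disjoint events $E_x$ and any
probabilities $\bbp^x,\bbp$, the average of $\bbp^x(E_x)$ is at most
$(\max_x\operatorname{KL}(\bbp^x,\bbp)+\log2)/\log J$. Apply Theorem \ref{KL}.
\end{proof}

\subsection{Conclusion of the Proofs}

\begin{proof}[Proof of the lower bounds in Theorem \ref{rates}]
Each class contains the two distributions on $\{1,2\}$ with $g_1=\frac12\pm n^{-1/2}$. The
divergence between them stays bounded even if all edges with an endpoint in $[1,n]$ are
observed. Hence $\mathcal R_n(T)\ge cn^{-1/2}$. This settles a), and b) for $K=2/\pi^2$.

In the other cases let $\lambda g_j=K'(\log j)^\gamma/j^2$ for $j\ge j_0$, with $0<K'<K$, and
put the remaining mass at $1$. Take $\gamma=1$ in b), the given $\gamma$ in the first case of
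c), and $\gamma=2$ in the second. For large $j_0$ this $G$ belongs to the class. So does every
$G^{x,\delta}$, because its tail is no larger.

For b), apply Corollary \ref{fano} with
$\delta=n^{-1/2}(\log n)^{1/2-1/(\pi^2K')-\epsilon}$. Then $n\delta^2\iota(n)=o(\log n)$, so
$\mathcal R_n(T)\ge\delta/4$ for large $n$. Let $K'\uparrow K$ and $\epsilon\downarrow0$. For
c), take $\delta=c\sqrt{\log n/n}$ with a small constant $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} b)]
Let $p(j)=\log j/(\lambda j^2)$, and let $K_l$ decrease strictly to $2/\pi^2$. We construct
distributions $G_l$ and increasing integers $y_l$ such that $G_l$ has mass $K_lp(j)$ at every
$j\ge y_l$. For $G_1$, take $y_1$ large and put the remaining mass at $1$.

Given $G_l$, choose $\epsilon>0$ with $\beta=1/2-1/(\pi^2K_l)-\epsilon>0$. Apply
Corollary \ref{fano} to $G_l$ with $\delta=n^{-1/2}(\log n)^\beta$ and a sufficiently large
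$n=n_l>n_{l-1}$, where $n_0=0$. We obtain $x_l\ge y_l$, a number $\delta_l$ and
$G_l'=G_l^{x_l,\delta_l}$ such that
\[
\sqrt{n_l}\,\delta_l\ge l,\qquad\delta_l\le p(x_l+1)/l,\qquad
\bbp_{G_l'}\big(\|\widetilde G_{n_l}-G_l'\|<\delta_l/2\big)\le1/l .
\]
Choose $y_{l+1}>x_l+1$ so large that the mass $\epsilon_l$ of $G_l'$ on $[y_{l+1},\infty)$ is
at most $\min\{\delta_l/4,\,1/(ln_l)\}$. To get $G_{l+1}$, multiply the masses of $G_l'$ on
this half-line by $K_{l+1}/K_l$ and move the surplus to $1$.

All changes made after $G_l'$ move mass within $[y_{l+1},\infty)$, or from there to $1$. So
the sequence converges to a distribution $G$ with $\|G-G_l'\|\le\epsilon_l$, and the masses of
$G$ and $G_l'$ differ by at most $2\epsilon_l$ in $\ell^1$. Couple the Poisson variables on the
edges with an endpoint in $[1,n_l]$. The two laws of the observations then differ by at most
$4\lambda n_l\epsilon_l\le4\lambda/l$ in total variation. Consequently
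\[
\bbp_G\big(\sqrt{n_l}\,\|\widetilde G_{n_l}-G\|\ge l/4\big)\ge1-(1+4\lambda)/l .
\]
Finally, $|g_j/p(j)-K_l|\le1/l$ for $y_l\le j<y_{l+1}$. Hence $g_j/p(j)\to2/\pi^2$, and
summation gives $\lambda x\Gb(x)/\log x\to2/\pi^2$.
\end{proof}

\end{document}
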